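\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{rem}[teo]{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dt}{\mathrm{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Optimal time regularity of free mutual information]{Optimal time regularity of the free mutual information of two liberated projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $P,Q$ be any two projections and let $U_t$ be a free unitary Brownian motion free from them. We show that the free mutual information of $P$ and $U_tQU_t^*$ is a $C^3$ function of $t>0$ whose first three derivatives alternate in sign, and that its weak fourth derivative is locally bounded above and locally exponentially integrable. This is optimal: for any prescribed traces in $(0,1)$, we construct a pair for which the fourth derivative tends to $-\infty$, at least logarithmically, at a set of times which is dense in an interval.
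\end{abstract}
\maketitle

\section{Introduction}

The Shannon entropy of a real random variable perturbed by a Gaussian noise of variance $t$ is a smooth function of $t>0$, and de Bruijn's identity expresses its derivative through the Fisher information. The question whether the higher derivatives alternate in sign goes back to McKean \cite{McK}. Cheng and Geng \cite{Che-Gen} proved that they do up to order four, and Gu and Sellke \cite{Gu-Sel} recently found a counterexample at order five.

In Voiculescu's liberation theory \cite{Voi}, the noise is conjugation by a free unitary Brownian motion, and the free mutual information $i^*$ is defined by integrating the liberation Fisher information $\varphi^*$ in time. The counterpart of de Bruijn's identity is the equality $i^*=-\chi_{orb}$, where $\chi_{orb}$ is the orbital free entropy of Hiai, Miyamoto and Ueda \cite{Hia-Miy-Ued}. For two projections of trace $\frac12$ it was obtained by Collins and Kemp \cite{Col-Kem}, under an additional assumption, and by Izumi and Ueda \cite{Izu-Ued}. Hamdi \cite{Ham2} extended it to all pairs of projections. This equality identifies the first time derivative of the entropy. We determine here how many further derivatives exist, and what their signs are.

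We work in a tracial $W^*$-probability space $(\mathscr{A},\tau)$. Let $P,Q$ be projections, let $(U_t)_{t\geq0}$ be a free unitary Brownian motion free from $\{P,Q\}$, and put $Q_t=U_tQU_t^*$. Our object of study is
\begin{equation}\label{defI}
\I(t):=i^*\big(\C P+\C({\bf1}-P);\C Q_t+\C({\bf1}-Q_t)\big)=\frac12\int_t^\infty\varphi^*(P:Q_s)\,ds,
\end{equation}
which equals $-\chi_{orb}(P,Q_t)$ by \cite{Ham2}. Let $\nu_t$ be the spectral distribution of the unitary $(2P-{\bf1})(2Q_t-{\bf1})$, let $H(t,z)$ be its Herglotz transform, and put
\begin{equation*}
a=|\tau(P)-\tau(Q)|,\qquad b=|\tau(P)+\tau(Q)-1|,\qquad K^2=H^2-\left(a\frac{1-z}{1+z}+b\frac{1+z}{1-z}\right)^2.
\end{equation*}
The argument of \cite{Ham2} goes through the boundedness of $K(t,\cdot)$, which also bounds the density of $\nu_t$ \cite{Ham3}. Since $\varphi^*$ decreases under liberation \cite{Voi}, $\I$ is convex; see \cite{Cue-McS} for a similar statement in finite free probability. We know of no earlier result giving the existence of a third derivative for general $P,Q$. The difficulty is that, unlike the heat flow, liberation does not produce smooth positive densities. The support of $\nu_t$ may have infinitely many components, which collide as time passes. Our main results are the following two theorems.

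\begin{teo}\label{main}
For any pair of projections, $\I$ is of class $C^3$ on $(0,\infty)$ and
\begin{equation*}
\I'\leq0,\qquad \I''\geq0,\qquad \I'''\leq0 .
\end{equation*}
Moreover $\I'''$ is locally absolutely continuous. For $0<t_0<t_1$ there are $c,C>0$, depending only on $t_0,t_1,\tau(P),\tau(Q)$, such that its derivative $\I^{(4)}$ satisfies
\begin{equation}\label{expint}
\I^{(4)}\leq C\ \text{ a.e. on }[t_0,t_1],\qquad \int_{t_0}^{t_1}\exp\big(c|\I^{(4)}(t)|\big)\,dt\leq C.
\end{equation}
In particular, for $t,t'\in[t_0,t_1]$ with $0<|t-t'|\leq\frac12$,
\begin{equation}\label{loglip}
|\I'''(t)-\I'''(t')|\leq C\,|t-t'|\log\frac1{|t-t'|}.
\end{equation}
\end{teo}

\begin{teo}\label{sharp}
Let $p,q\in(0,1)$. There are projections $P,Q$ of traces $p,q$, a number $t_1>0$ and a dense set of times $t_*\in(0,t_1)$ such that, for some $c_*>0$ depending on $t_*$,
\begin{equation}\label{blow}
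\I^{(4)}(t)\leq-c_*\log\frac1{|t-t_*|}\qquad\text{for almost every $t$ near $t_*$.}
\end{equation}
Inequality \eqref{blow} also holds at $t_*=2$ when $P=Q$ has trace $\frac12$.
\end{teo}

Thus $\varphi^*(P:Q_t)$ is always a convex $C^2$ function of $t>0$. On the other hand, for no choice of traces in $(0,1)$ can the logarithm in \eqref{loglip} be replaced by a function of smaller order, or the constant $c$ in \eqref{expint} be taken arbitrarily large. The alternation of signs stops exactly after order three, one step earlier than for the heat flow on the line.

The proofs rest on a two-sided estimate. Let $w$ be the density of the absolutely continuous part of $\nu_t$. We show that $-\I^{(4)}$ is comparable, up to additive constants, to $\int_{\{w>0\}} w^3|\partial_zH|^3$ (Proposition \ref{fourth}). This integral is controlled by a weak type bound for $\partial_zH$, and it diverges at least logarithmically as a cubic cusp of $w$ forms.

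Several ingredients have a history. The subordination is that of \cite{Izu-Ued,Ham1}. The first inequality of Lemma \ref{point} is a variant of Biane's estimate \cite{Bia1} for free convolution with a semicircular law. Cubic cusps are a familiar feature of free convolutions (see, e.g., \cite{Bia1,Mor}), and the time $t_*=2$ above corresponds to the closing of the spectral gap of $U_{t}$ at $t=4$ \cite{Bia2}. The hydrodynamic reading of the complex Burgers equation is due to Matytsin \cite{Mat} (see also \cite{Gui}). For smooth positive densities, the computation giving the sign of $\I'''$ is a displacement convexity argument of the kind found in \cite{Gom-Sen}.

Section 2 recalls the facts that we use and proves two a priori bounds. Section 3 establishes regularity properties of the subordination over a short time. Section 4 contains the proofs of Theorems \ref{main} and \ref{sharp}.

\section{Reminder and preliminaries}

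We regard $\nu_t$ as a measure on $\R/2\pi\mathbb{Z}$ and pass to the upper half-plane $\C^+$ by setting
\begin{equation*}
f(t,\zeta)=-iH(t,e^{i\zeta})=\int\cot\frac{\zeta-\theta}{2}\,d\nu_t(\theta),\qquad f_\circ(\zeta)=b\cot\frac\zeta2-a\tan\frac\zeta2,
\end{equation*}
\begin{equation*}
\ell=f-f_\circ,\qquad W=f_\circ^2=\frac{b^2}{\sin^2(\zeta/2)}+\frac{a^2}{\cos^2(\zeta/2)}-(a+b)^2 .
\end{equation*}
Then $f^2-W=-K^2$. Let $\Pol\subset\pi\mathbb{Z}$ be the set of poles of $W$; it is empty when $a=b=0$. Note that $W''\geq0$ on $\R\setminus\Pol$. We write
\begin{equation*}
f=u-iw,\qquad g=\partial_\zeta f,
\end{equation*}
and use the same letters for boundary values, with $w=0$ on $\Pol$. The following facts are known.

\begin{pro}[\cite{Izu-Ued}]\label{known}
\begin{enumerate}
\item The measure $\nu_t-b\delta_0-a\delta_\pi$ is positive and even, and on $[0,\infty)\times\C^+$ we have
\begin{equation}\label{pde}
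\partial_tf+f\,\partial_\zeta f=\tfrac12W'.
\end{equation}
\item Suppose that $\nu_t-b\delta_0-a\delta_\pi=w\,dx/2\pi$ with $w$ bounded, and that $u$ is bounded on $\{w>0\}$. Then $\chi_{orb}(P,Q_t)$ is finite and
\begin{equation}\label{fisher}
\varphi^*(P:Q_t)=\frac1{2\pi}\int_0^{2\pi}w\,u^2\,dx .
\end{equation}
\item If $K(t,\cdot)^2$ is in the Hardy class $H^{3/2}$ for all $t>0$, then $\I(0)=-\chi_{orb}(P,Q)$.
\end{enumerate}
\end{pro}

These are, in our notation, Proposition 3.1 with equation (3.2), Lemmas 4.1 and 4.2, and Lemma 4.4 of \cite{Izu-Ued}. For \eqref{pde}, see also \cite[Proposition 2.3]{Ham1}.

A \emph{characteristic} is a solution in $\C^+$ of $\dot\zeta=f(t,\zeta)$. By \eqref{pde}, $K^2$ is constant along it and
\begin{equation}\label{newton}
\ddot\zeta=\tfrac12W'(\zeta).
\end{equation}
We denote by $Z_s(\zeta,p)$ the value at time $s$ of the solution of \eqref{newton} with initial position $\zeta$ and initial velocity $p$. For $\zeta=x+iy$ we have
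\begin{equation*}
\Big|\cot\frac\zeta2\Big|^2=\frac{\cosh y+\cos x}{\cosh y-\cos x},\qquad -\Im\cot\frac\zeta2=\frac{\sinh y}{\cosh y-\cos x},
\end{equation*}
and therefore
\begin{equation}\label{triv}
|f|,\,|f_\circ|\leq\coth(y/2),\qquad |f|^2\leq w\coth(y/2).
\end{equation}
Since $y$ decreases along characteristics, each of them can be followed backwards to time $0$.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $a$, $b$ and a fixed time $t_0>0$. We first need a uniform version of the boundedness of $K$ from \cite{Ham2}. We give a direct proof (see Remark \ref{slit}).

\begin{lem}\label{bounded}
We have $|f^2-W|\leq C$ on $[t_0,\infty)\times\C^+$.
\end{lem}
\begin{proof}
Consider a characteristic $\zeta=x+iy$ defined at least on $[0,t_0]$, and suppose that $k=|K|$ is large on it. By \eqref{triv}, $y\leq1$ along the whole curve, so $X=\cos\zeta$ satisfies $|X|\leq2$. From \eqref{newton} we get
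\begin{equation*}
\ddot X=\big(K^2+(a+b)^2\big)X+b^2-a^2 .
\end{equation*}
Integrating against a fixed smooth probability density $\psi$ supported in $(0,t_0/2)$ gives $|\int X\psi|\leq Ck^{-2}$. Hence $|\cos x|\leq|\Re X|\leq\frac12$ at some time before $t_0/2$.

In the region $|\cos x|\leq\frac34$, $0<y\leq1$, the functions $W$ and $\Im W'/y$ are bounded, so $k/2\leq|f|\leq2k$ while the curve is there. It thus stays there for a time at least $c/k$. During this time $\sigma=w/y$ satisfies $\sigma\geq|f|^2/3\geq k^2/12$ by \eqref{triv}, and
\begin{equation*}
\dot\sigma=\sigma^2-\frac{\Im W'}{2y}\geq\frac{\sigma^2}2 .
\end{equation*}
So $\sigma$ blows up within time $24/k^2$. This forces $c/k\leq24/k^2$.
\end{proof}

\begin{lem}\label{gap}
We have $|\ell|\leq C$ on $[t_0,\infty)\times\C^+$, so that $\nu_t-b\delta_0-a\delta_\pi=w\,dx/2\pi$ with $w\leq C$. There is $r>0$, depending only on $t_0,a,b$, such that $w(t,x)=0$ whenever $t\geq t_0$ and $\dist(x,\Pol)<5r$.
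\end{lem}
\begin{proof}
For $t\geq t_0/2$ the product $\ell(\ell+2f_\circ)=f^2-W$ is bounded, so $\ell$ is bounded away from the poles. Suppose that $b>0$ and consider the pole $0$; the pole $\pi$ is treated in the same way. At each point of a small half-disc about $0$, exactly one of the inequalities $|\ell|\leq1$ and $|\ell+2f_\circ|\leq1$ holds. By connectedness it is the same one at all points. It is not the second, because $\Im\ell\leq0$ and $\Im f_\circ(iy)\to-\infty$ as $y\to0$. This proves the first assertion. It also gives $r_1>0$ such that $x\,u(t,x)\geq b$ for $t\geq t_0/2$ and almost all $x\in(-r_1,r_1)$.

Take imaginary parts in $\partial_t\ell+\frac12\partial_x(f^2-W)=0$ and let $y\to0$. By bounded convergence,
\begin{equation*}
\Big[\int\psi\,w\,dx\Big]_{s=t-\delta}^{s=t}=\int_{t-\delta}^t\int(\partial_s\psi+u\,\partial_x\psi)\,w\,dx\,ds
\end{equation*}
for $t\geq t_0$, $0<\delta\leq t_0/2$ and every $C^1$ function $\psi(s,x)$ compactly supported in $x$. Choose $\delta$ with $b\delta<r_1^2$ and take $\psi=(b(s-t+\delta)-x^2)_+^2$. The right-hand side is nonpositive and $\psi$ vanishes at $s=t-\delta$. Hence $w(t,x)=0$ for $x^2<b\delta$.
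\end{proof}

By these lemmas and Proposition \ref{known}, formula \eqref{fisher} holds and $\I(t)=-\chi_{orb}(P,Q_t)$ is finite for every $t>0$.

\begin{rem}\label{slit}
Let $\eta_t$ be the subordination function, which follows characteristics from time $t$ back to time $0$ in the variable $e^{i\zeta}$. In \cite[Proposition 2.1]{Ham2} it is stated to be injective on the closed disc. We avoid this statement, since it fails when $b>0$. Indeed, by Lemma \ref{gap} and symmetry, near $0$ the function $\zeta^2$ obeys an analytic equation with real coefficients, $\frac{d}{dt}\zeta^2=4b+O(\zeta^2)$. For small real $x$, the backward trajectories from $x$ and $-x$ therefore reach the same point of the imaginary axis, and $\eta_t(e^{ix})=\eta_t(e^{-ix})$. The main theorem of \cite{Ham2} is not affected: it follows from Lemma \ref{bounded} and Proposition \ref{known}(3).
\end{rem}

\section{Regularity properties of the subordination}

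When $a=b=0$, the flow from time $t-s$ to time $t$ is $\zeta\mapsto\zeta+sf(t-s,\zeta)$. We will see that for all traces and small $s$ it locally has a similar structure. Given a real point $x_0$, write $D(\rho)$ for the disc of centre $x_0$ and radius $\rho$, and $D^+(\rho)$ for its upper half. Call a function $\Xi$ \emph{admissible} if
\begin{equation}\label{adm}
\Xi(\zeta)=h(\zeta)+G_\mu(\zeta)\quad\text{on }D^+(2\rho),\qquad G_\mu(\zeta)=\int\frac{d\mu(\theta)}{\zeta-\theta},
\end{equation}
where $\mu$ is a finite positive measure on $\R$, and $h$ is analytic on $D(2\rho)$, real on the real axis, and satisfies $\Re h'''\leq-\kappa<0$ and $|h'''|+|h^{(4)}|\leq\kappa'$. In Lemmas \ref{point} and \ref{cover} the constants depend only on $\kappa,\kappa'$.

\begin{lem}\label{point}
Let $\Xi$ be admissible. For $\zeta=\xi+iv\in D^+(\rho)$ put $\Xi^\sharp=\Xi'-\Im\Xi/v$ and $m(\zeta)=\int|\zeta-\theta|^{-4}d\mu(\theta)$. Then
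\begin{equation*}
\Re\Xi^\sharp\geq v^2\Big(\frac\kappa3+2m\Big),\qquad |v\,\Xi''+i\,\Xi^\sharp|\leq2\,\Re\Xi^\sharp+Cv^3 .
\end{equation*}
\end{lem}
\begin{proof}
For $k=(\zeta-\theta)^{-1}$ we have $k^\sharp=2ivk^2\bar k$. Hence $\Re k^\sharp=2v^2|k|^4$ and $vk''+ik^\sharp=-4iv^2k^3\bar k$. Next, $\phi(y)=\Re h'(\xi+iy)$ is even and $\phi''\geq\kappa$, so
\begin{equation*}
\Re h^\sharp=\phi(v)-\frac1v\int_0^v\phi(y)\,dy\geq\frac{\kappa v^2}3 .
\end{equation*}
Finally, Taylor's formula at $\xi$ gives $\Re h^\sharp=\frac13v^2|h'''(\xi)|+O(v^3)$ and $vh''+ih^\sharp=\frac23iv^2h'''(\xi)+O(v^3)$. Adding the contributions of $h$ and $G_\mu$ proves both inequalities.
\end{proof}

The next lemma says that the elementary sublevel set estimate for a uniformly convex function survives the addition of any number of double poles with positive coefficients.

\begin{lem}\label{sublevel}
Let $\Gamma_0$ be real analytic on an interval, with $\Gamma_0''\geq\kappa>0$. Let $\mu$ be a finite positive measure and put $\Gamma(x)=\Gamma_0(x)+\int(x-\theta)^{-2}d\mu(\theta)$. Let $\mathcal S$ be a finite union of disjoint compact subintervals which do not meet the support of $\mu$. If $|\Gamma|\leq\delta$ on $\mathcal S$, then $|\mathcal S|\leq4\sqrt{\delta/\kappa}$.
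\end{lem}
\begin{proof}
Write $\mathcal S=\bigcup_j[x_j,x_j']$ with $x_j<x_j'$. Computing residues and expanding at infinity, we find
\begin{equation*}
\Pi(z):=\prod_j\frac{z-x_j'}{z-x_j}=1-\sum_j\frac{e_j^2}{z-x_j},
\end{equation*}
where $e=(e_j)$ is a real vector with $\|e\|^2=|\mathcal S|$. For $0\leq s\leq1$ let $\mathsf T_s=\mathrm{diag}(x_j)+s\,ee^{\mathsf t}$. Its characteristic polynomial is $(1-s+s\Pi(z))\prod_j(z-x_j)$. Since $\Pi>0$ on $\R\setminus\mathcal S$, the spectrum of $\mathsf T_s$ lies in $\mathcal S$. Thus $\phi(s)=\langle\Gamma(\mathsf T_s)e,e\rangle$ satisfies $|\phi|\leq\delta|\mathcal S|$.

For real $\theta\notin\mathcal S$ the resolvent identity gives $\langle(\theta-\mathsf T_s)^{-1}e,e\rangle=(1-\Pi(\theta))/(1-s+s\Pi(\theta))$. Differentiating in $\theta$,
\begin{equation*}
\langle(\theta-\mathsf T_s)^{-2}e,e\rangle=\frac{\Pi'(\theta)}{(1-s+s\Pi(\theta))^2},
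\end{equation*}
which is a convex function of $s$. If $\sum\pi_i\delta_{\lambda_i}$ is the spectral measure of $\mathsf T_s$ at $e$, the Daleckii--Krein formula gives, in terms of divided differences,
\begin{equation*}
\frac{d^2}{ds^2}\langle\Gamma_0(\mathsf T_s)e,e\rangle=2\sum_{i,j,k}\Gamma_0[\lambda_i,\lambda_j,\lambda_k]\,\pi_i\pi_j\pi_k\geq\kappa|\mathcal S|^3 .
\end{equation*}
Therefore $\kappa|\mathcal S|^3/4\leq\phi(0)+\phi(1)-2\phi(\frac12)\leq4\delta|\mathcal S|$.
\end{proof}

\begin{lem}\label{cover}
Let $\Xi$ be admissible. The set of real parts of the points $\zeta\in D^+(\rho)$ with $\Im\Xi(\zeta)\geq0$ and $|\Xi'(\zeta)|\leq\delta$ has measure at most $C\sqrt\delta$.
\end{lem}
\begin{proof}
By Vitali's covering lemma it suffices to show that $\sum v_j\leq C\sqrt\delta$ for any finite family of such points $\zeta_j=\xi_j+iv_j$ for which the intervals $(\xi_j-2v_j,\xi_j+2v_j)$ are disjoint. Put $O_j=(\xi_j-v_j,\xi_j+v_j)$ and $O=\bigcup O_j$. Since $\Re\Xi^\sharp(\zeta_j)\leq\delta$, Lemma \ref{point} gives
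\begin{equation}\label{small}
v_j^2\big(1+m(\zeta_j)\big)\leq C\delta,\qquad \mu(O_j)\leq4v_j^4\,m(\zeta_j)\leq C\delta v_j^2 .
\end{equation}
Let $n_j=\int_O|\zeta_j-\theta|^{-2}d\mu(\theta)$. If $\theta\in O_k$ and $x\in O_j$ with $j\neq k$, then $v_k\leq|x-\theta|\leq\sqrt2\,|\zeta_j-\theta|$. So for $\theta\in O_k$,
\begin{equation*}
\sum_j\frac{v_j}{|\zeta_j-\theta|^2}\leq\frac1{v_k}+\int_{|x-\theta|\geq v_k}\frac{dx}{(x-\theta)^2}=\frac3{v_k}.
\end{equation*}
It follows that $\sum v_jn_j\leq C_1\delta\sum v_j$. Call $j$ good if $n_j\leq2C_1\delta$. The good indices carry at least half of $\sum v_j$.

Put $\Gamma(\zeta)=-h'(\zeta)+\int_{\R\setminus O}(\zeta-\theta)^{-2}d\mu(\theta)$. For good $j$ we have $|\Gamma(\zeta_j)|\leq\delta+n_j\leq C\delta$. For real $x$ with $|x-\xi_j|\leq v_j/2$, Newton's interpolation formula reads
\begin{equation*}
\Gamma(x)=\Re\Gamma(\zeta_j)+\frac{x-\xi_j}{v_j}\,\Im\Gamma(\zeta_j)+|x-\zeta_j|^2\,\Gamma[\zeta_j,\bar\zeta_j,x].
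\end{equation*}
On the triangle with vertices $\zeta_j,\bar\zeta_j,x$ we have $|\zeta-\theta|\geq|\zeta_j-\theta|/3$ for $\theta\notin O$, hence $|\Gamma''|\leq C(1+m(\zeta_j))$. By \eqref{small}, $|\Gamma(x)|\leq C\delta$. These points $x$ fill a union of intervals of total length at least $\frac12\sum v_j$, and Lemma \ref{sublevel} with $\Gamma_0=-h'$ completes the proof.
\end{proof}

We return to the liberation process. Fix $r\in(0,1]$ so small that the last assertion of Lemma \ref{gap} holds from time $t_0/2$ on, and put $\rho=r/8$.

\begin{pro}\label{local}
For every sufficiently small $s>0$, the following holds for all $t\geq t_0$ and all real $x_0$ with $\dist(x_0,\Pol)\geq4r$, with constants depending only on $t_0,a,b,r,s$. For $z\in D^+(\rho/2)$, let $\omega(z)$ be the position at time $t-s$ of the characteristic which reaches $z$ at time $t$.
\begin{enumerate}
\item The function $\Xi(\zeta)=Z_s(\zeta,f(t-s,\zeta))$ is bounded and analytic on $D^+(r)$, and it is admissible.
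\item $\omega(z)$ is the unique solution in $D^+(\rho)$ of $\Xi(\omega)=z$.
\item $f(t,z)=F(\omega(z),z)$, where $F$ is analytic near a compact convex set $V\subset\C^2$ which is stable under conjugation and contains all the points $(\omega(z),z)$. On $V$, the function $F$ is real at real points, its derivatives of order at most two are bounded, and $\Re\partial_1F\leq-c$.
\end{enumerate}
\end{pro}
\begin{proof}
By periodicity we may take $|x_0|\leq\pi$. In this proof the $O$-terms are uniform in $s$. From time $t_0/2$ on, $|f|\leq M$ on $D^+(3r)$ for a constant $M$. For small $s$, $\zeta\in D(2r)$ and $|p|<5M$, the solution of \eqref{newton} stays in $D(3r)$ up to time $s$. It is analytic in $(\zeta,p)$ and real for real data, and
\begin{equation*}
Z_s(\zeta,p)=\zeta+sp+O(s^2),\qquad\dot Z_s(\zeta,p)=p+O(s).
\end{equation*}
By Cauchy's estimate, $\Re\partial_pZ_s>0$ for $|p|\leq M$.

(1) Let $f_0=f(t-s,\cdot)$ and $J_0=(x_0-r,x_0+r)$. Let $\mu_0$ and $\mu$ be the measures on $J_0$ with the bounded densities $-\frac1\pi\Im f_0$ and $-\frac1\pi\Im\Xi$. The measure $\mu$ is positive because $\Im f_0\leq0$ and $\Re\partial_pZ_s>0$. The functions $h_0=f_0-G_{\mu_0}$ and $h=\Xi-G_\mu$ have bounded imaginary parts which vanish almost everywhere on $J_0$, so they extend to $D(r)$ by reflection. Since $\Xi-\zeta-sf_0=O(s^2)$, the imaginary part of
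\begin{equation*}
h-\zeta-sh_0=(\Xi-\zeta-sf_0)-G_{\mu-s\mu_0}
\end{equation*}
is $O(s^2)$ on $D(r)$. Hence $h'''=sh_0'''+O(s^2)$ on $D(r/2)$. If $\tilde\nu$ is the periodic lift of $\nu_{t-s}$ to $\R$, the partial fraction expansion of the cotangent gives
\begin{equation*}
h_0'''(\zeta)=-12\int_{\R\setminus J_0}\frac{d\tilde\nu(\theta)}{(\zeta-\theta)^4}.
\end{equation*}
This is bounded on $D(r/2)$. For $\zeta\in D(r/4)=D(2\rho)$ and $\theta\notin J_0$ we have $\Re(\zeta-\theta)^{-4}\geq\frac12|\zeta-\theta|^{-4}$, because $4\arcsin\frac14<\frac\pi3$. Every period has $\tilde\nu$-mass one, so $\Re h_0'''$ is at most a negative absolute constant on $D(2\rho)$. Thus $\Xi$ is admissible when $s$ is small.

(2) If $sM\leq\rho/2$, the backward characteristic from $z$ stays in $D^+(\rho)$, and $\Xi(\omega(z))=z$ by \eqref{newton}. Conversely, suppose $\zeta\in D^+(\rho)$ and $\Xi(\zeta)=z$. The function $y(s')=\Im Z_{s'}(\zeta,f_0(\zeta))$ solves a linear equation $\ddot y=k(s')y$ with $k=O(1)$. For small $s$, Sturm's comparison theorem shows that it has at most one zero on $[0,s]$, necessarily simple. Being positive at both ends, it has none. The solution therefore stays in $\C^+$ and is the characteristic issued from $\zeta$. So $\zeta=\omega(z)$.

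(3) By Rouch\'e's theorem, for $\zeta\in D(2r)$ and $|q|<4M$ the equation $Z_s(\zeta,p)=\zeta+sq$ has a unique solution $p=q+O(s)$, and it is analytic in $(\zeta,q)$. Define $F(\zeta,\zeta+sq)=\dot Z_s(\zeta,p)=q+O(s)$, and take $V=\{|\zeta-x_0|\leq r,\ |z-\zeta|\leq3sM\}$. Cauchy's estimates give $\partial_1F=-1/s+O(1)$ and the other bounds on $V$.
\end{proof}

We can now collect the boundary estimates which are used in the next section. Let $\mathcal O=\{(t,x):t>0,\ x\in\R,\ w(t,x)>0\}$ and $\Lambda=1+|g|$.

\begin{pro}\label{boundary}
For $t,t'\geq t_0$ and real $x,x'$,
\begin{equation}\label{holder}
|w(t,x)-w(t',x')|\leq C\big(|t-t'|+|x-x'|\big)^{1/3}.
\end{equation}
On the open set $\mathcal O$ the function $f$ is smooth and satisfies \eqref{pde}. For $t\geq t_0$ we have there
\begin{equation}\label{ptw}
w^2\Lambda\leq C,\qquad u_x\leq C,\qquad |wg_x+ig^2|\leq2|g||u_x|+C\Lambda^{3/2},
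\end{equation}
and for all $\lambda>0$,
\begin{equation}\label{weak}
\big|\{x\in[0,2\pi]:w(t,x)>0,\ \Lambda(t,x)>\lambda\}\big|\leq C\lambda^{-3/2}.
\end{equation}
\end{pro}
\begin{proof}
Fix $s$ as in Proposition \ref{local}. For $z=x+iy\in D^+(\rho/2)$ put $v=\Im\omega(z)\geq y$ and $F_1=\partial_1F(\omega(z),z)$. Comparing with the real point $(\Re\omega,x)\in V$, we get $w\leq Cv$ and $F_1=-|F_1|+O(v)$. Since $\omega'=1/\Xi'(\omega)$, Lemma \ref{point} gives $\Re\omega'\geq cv^2|\omega'|^2$. As $g=F_1\omega'+O(1)$, the quantities $\Lambda$ and $1+|\omega'|$ are comparable, and
\begin{equation}\label{reg}
v^2\Lambda\leq C,\qquad \Re g=-|F_1|\,\Re\omega'+O\big(1+\sqrt{\Re\omega'}\big).
\end{equation}

For fixed $y$, the map $x\mapsto\Re\omega(x+iy)$ is increasing with derivative $\Re\omega'$. It sends $\{\Re\omega'>\lambda\}$ into the set of Lemma \ref{cover} with $\delta=1/\lambda$. Hence $|\{x:\Re\omega'>\lambda\}|\leq C\lambda^{-3/2}$. The function $\partial_\zeta\ell$ is bounded where $y\geq\rho/4$, and by Lemma \ref{gap} also where $\dist(x,\Pol)\leq4r$. The rest of a period is covered by a bounded number of half-discs $D^+(\rho/2)$. By \eqref{reg}, $\Re\partial_\zeta\ell(t,\cdot+iy)$ is therefore bounded in the weak space $L^{3/2,\infty}(0,2\pi)$, uniformly in $y>0$ and $t\geq t_0$. Its conjugate function is $\Im\partial_\zeta\ell(t,\cdot+iy)$. By the theorem of M.~Riesz and real interpolation,
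\begin{equation}\label{lines}
\|\partial_\zeta\ell(t,\cdot+iy)\|_{L^{3/2,\infty}}\leq C .
\end{equation}
The mean value inequality on discs of radius $y/2$ now yields $|\partial_\zeta\ell|\leq Cy^{-2/3}$ for $y\leq1$. Thus $\ell(t,\cdot)$ is $\frac13$-H\"older up to the real axis. By \eqref{pde}, also $|\partial_t\ell|\leq Cy^{-2/3}$ when $y\leq1$ and $\dist(x,\Pol)\geq4r$. Comparing $\ell(t,x)$ and $\ell(t',x)$ through the height $y=|t-t'|$ proves \eqref{holder}.

Let $(t,x_0)\in\mathcal O$. Since $w\leq Cv$, both $v$ and $|\Xi'(\omega(z))|$ are bounded below for $z\in\C^+$ near $x_0$ and for times near $t$. By the inverse function theorem, $\omega$ and hence $f$ continue analytically and boundedly to a disc about $x_0$, the same for all these times. The continuation of $f$ is continuous in time by Vitali's theorem, and it satisfies the time-integrated form of \eqref{pde} by the identity theorem. So it is smooth. Now \eqref{weak} follows from \eqref{lines} by Fatou's lemma, and the first two bounds in \eqref{ptw} follow from \eqref{reg}.

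On $\mathcal O$ we have $\Im\Xi(\omega)=0$, so that $\Xi^\sharp=\Xi'$ at $\omega$. Multiplying the second inequality of Lemma \ref{point} by $|\omega'|^3$ gives
\begin{equation*}
|v\omega''-i\omega'^2|\leq2|\omega'|\,\Re\omega'+C\Lambda^{3/2}.
\end{equation*}
In particular $v|\omega''|\leq C\Lambda^2$. Since $w=-vF_1+O(v^2)$, $g_x=F_1\omega''+O(\Lambda^2)$ and $v\leq C\Lambda^{-1/2}$, we obtain
\begin{equation*}
wg_x+ig^2=-F_1^2\,(v\omega''-i\omega'^2)+O(\Lambda^{3/2}).
\end{equation*}
Finally $|F_1\omega'|=|g|+O(1)$, and $|F_1|\Re\omega'=-u_x+O(\Lambda^{1/2})$ by \eqref{reg}. This proves the last bound in \eqref{ptw}.
\end{proof}

\section{Proof of the main results}

From now on constants may also depend on a time $t_1>t_0$. Integrals without a stated variable are taken in $x$, at a fixed time, over the part of a period where $w>0$. On that set $u$, $w$ and the derivatives of $W$ are bounded, and $\int\Lambda\leq C$ by \eqref{weak}. With $\Dt=\partial_t+u\partial_x$, equation \eqref{pde} gives on $\mathcal O$
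\begin{equation}\label{euler}
\Dt w=-wu_x,\qquad \Dt u=A:=ww_x+\tfrac12W',\qquad \Dt g=iwg_x-g^2+\tfrac12W''.
\end{equation}
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_\eps=\chi(w/\eps)$ and $\tilde\chi_\eps=(w/\eps)\chi'(w/\eps)$. The latter is bounded and vanishes unless $\eps<w<2\eps$. Since $w$ is continuous, the first equation in \eqref{euler} shows that, for $\Theta$ smooth on $\mathcal O$ and periodic in $x$,
\begin{equation}\label{cut}
\frac d{dt}\int\chi_\eps\,w\,\Theta=\int\chi_\eps\,w\,\Dt\Theta-\int\tilde\chi_\eps\,w\,u_x\,\Theta .
\end{equation}

\begin{pro}\label{third}
The function $\I$ is of class $C^3$ on $(0,\infty)$, and
\begin{equation}\label{formula}
-4\pi\,\I'''=\int\big(2w^3u_x^2+2wA^2+wu^2W''\big)\geq0 .
\end{equation}
If $J=\int w^3|g|^2$, then $4\pi\I'''+2J$ is of class $C^1$, with derivative bounded by $C$ for $t\geq t_0$.
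\end{pro}
\begin{proof}
By \eqref{defI} and \eqref{fisher}, $4\pi\I(t)=\int_t^\infty E_0(s)\,ds$ with $E_0=\int wu^2$. Put
\begin{equation*}
\Theta_1=-\tfrac23w^2u_x+uW',\qquad\Theta_2=2w^2u_x^2+2A^2+u^2W'' .
\end{equation*}
From \eqref{euler} and $\Dt u_x=A_x-u_x^2$ we get
\begin{equation*}
w\,\Dt(u^2)=w\Theta_1+\tfrac23(w^3u)_x,\qquad w\,\Dt\Theta_1=w\Theta_2-\tfrac23(w^3A)_x .
\end{equation*}
Insert these in \eqref{cut} and integrate the last terms by parts, using $\partial_x\chi_\eps=\tilde\chi_\eps w_x/w$. Since $w^2\Lambda\leq C$, each resulting integrand is $\chi_\eps$ or $\tilde\chi_\eps$ times a function bounded by $Cw\Lambda$. Replacing $\chi_\eps$ by $1$ and $\tilde\chi_\eps$ by $0$ therefore changes each integral by $O(\eps)$, uniformly for $t\geq t_0$. It follows that $E_0$ is of class $C^2$, with $E_0'=\int w\Theta_1$ and $E_0''=\int w\Theta_2$. This is \eqref{formula}.

Expanding $A^2$ and integrating by parts in the same way, we find
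\begin{equation*}
E_0''=2J+\int w\Theta_3,\qquad\Theta_3=\big(u^2-\tfrac23w^2\big)W''+\tfrac12W'^2 .
\end{equation*}
Since $\Theta_3$ is bounded and $|\Dt\Theta_3|\leq C\Lambda$, the same argument applies to $\int w\Theta_3$ and gives the last assertion.
\end{proof}

It remains to differentiate $J$. The natural integrand $w\,\Dt(w^2|g|^2)$ has no definite sign, even where $|g|$ is large. This can be corrected by a total derivative, and the value $2$ of the constant in \eqref{ptw} matters here.

\begin{lem}\label{coercive}
Let $Y=w\,\Dt(w^2|g|^2)+\partial_x(w^4|g|w_x)$. On $\mathcal O$, for $t\geq t_0$,
\begin{equation*}
|Y|\leq Cw^3\Lambda^3,\qquad Y\geq c\,w^3\Lambda^3-Cw^3 .
\end{equation*}
\end{lem}
\begin{proof}
Note that $|g|w_x=-|g|\Im g$ is a $C^1$ function of $g$. The first bound follows from $w|g_x|\leq C\Lambda^2$. It implies the second on any set where $g$ is bounded, so we may assume that $|g|$ is large. Write
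\begin{equation*}
g=-|g|e^{i\vartheta},\qquad\gamma=\cos\vartheta,\qquad iwg_x-g^2=g|g|(\beta_1+i\beta_2),
\end{equation*}
with $\beta_1,\beta_2$ real. Then $u_x=-|g|\gamma$ and $w_x=|g|\sin\vartheta$. By \eqref{ptw},
\begin{equation*}
\gamma\geq-C|g|^{-1},\qquad(\beta_1^2+\beta_2^2)^{1/2}\leq2|\gamma|+C|g|^{-1/2}.
\end{equation*}
The real and imaginary parts of $wg_x/g$ are
\begin{equation*}
w\,\partial_x\log|g|=|g|(\beta_2-\sin\vartheta),\qquad w\,\partial_x\vartheta=|g|(\gamma-\beta_1).
\end{equation*}
Together with \eqref{euler}, this gives
\begin{align*}
w\,\Dt(w^2|g|^2)&=w^3|g|^3(2\gamma+2\beta_1)+w^3u_xW'',\\
\partial_x(w^4|g|^2\sin\vartheta)&=w^3|g|^3(2-\gamma^2-\gamma\beta_1+2\beta_2\sin\vartheta).
\end{align*}
Since $(2-\gamma)^2+4\sin^2\vartheta=8-4\gamma-3\gamma^2$, the Cauchy--Schwarz inequality yields
\begin{equation*}
\frac{Y}{w^3|g|^3}\geq\Big(2+2\gamma-\gamma^2-2|\gamma|\sqrt{8-4\gamma-3\gamma^2}\Big)-C|g|^{-1/2}.
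\end{equation*}
For $0\leq\gamma\leq1$ the bracket is positive, because
\begin{equation*}
(2+2\gamma-\gamma^2)^2-4\gamma^2(8-4\gamma-3\gamma^2)=(4-14\gamma^2+13\gamma^4)+2\gamma(4-9\gamma+6\gamma^2),
\end{equation*}
and the two trinomials on the right, in $\gamma^2$ and in $\gamma$, have negative discriminants. By continuity the bracket has a positive lower bound on $[-\gamma_0,1]$ for some $\gamma_0>0$. This interval contains $\gamma$ when $|g|$ is large.
\end{proof}

\begin{pro}\label{fourth}
Let $N(t)=\int w^3\Lambda^3$. On $[t_0,t_1]$ the function $\I'''$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{twosided}
cN-C\leq-\I^{(4)}\leq CN+C .
\end{equation}
Moreover $|\{t\in[t_0,t_1]:N(t)>\lambda\}|\leq Ce^{-c\lambda}$ for all $\lambda>0$.
\end{pro}
\begin{proof}
By \eqref{ptw}, $w^3\Lambda^3\leq C\Lambda^{3/2}$, and $\Lambda\leq C\eps^{-2}$ where $w\geq\eps$. Hence \eqref{weak} gives, for all $t\geq t_0$,
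\begin{equation}\label{logbound}
\int_{w\geq\eps}w^3\Lambda^3\leq C_2\log\frac1\eps,\qquad0<\eps\leq\tfrac12 .
\end{equation}
Put $J_\eps=\int\chi_\eps w^3|g|^2$. As before, $J\leq C$ and $0\leq J-J_\eps\leq C\eps$. By \eqref{cut} and an integration by parts,
\begin{equation}\label{Jeps}
J_\eps'=\int\chi_\eps Y+\int\tilde\chi_\eps\,w^3|g|\big(w_x^2-|g|u_x\big).
\end{equation}
The norm of the last term in $L^1[t_0,t_1]$ is at most $Cn(\eps)$, where
\begin{equation*}
n(\eps)=\int_{t_0}^{t_1}\int_{\eps\leq w<2\eps}w^3\Lambda^3\,dx\,dt .
\end{equation*}
By \eqref{logbound}, $\sum_{j=1}^kn(2^{-j})\leq Ck$, so $n(\eps)\leq C$ along a sequence $\eps\to0$. Integrating \eqref{Jeps} along this sequence and using the lower bound for $Y$, we obtain $\int_{t_0}^{t_1}N\,dt\leq C$. It follows that $n(\eps)\to0$ and that $Y$ is integrable. Letting $\eps\to0$ in \eqref{Jeps}, we see that $J$ is absolutely continuous with $J'=\int Y$. Now \eqref{twosided} follows from Proposition \ref{third} and Lemma \ref{coercive}.

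For the last assertion we use Widman's hole-filling device \cite{Wid}. Let
\begin{equation*}
\Sigma(\eps)=\int_{t_0}^{t_1}\int_{w<\eps}w^3\Lambda^3\,dx\,dt,
\end{equation*}
so that $n(\eps)=\Sigma(2\eps)-\Sigma(\eps)$. Subtract \eqref{Jeps} from $J'=\int Y$ and integrate in time. For $\eps\leq\frac12$ the lower bound for $Y$ gives
\begin{equation*}
\Sigma(\eps)\leq C_3\big(\eps+\Sigma(2\eps)-\Sigma(\eps)\big),\qquad\text{hence}\qquad\Sigma(\eps)\leq\frac{C_3}{C_3+1}\,\Sigma(2\eps)+\eps .
\end{equation*}
By iteration, $\Sigma(\eps)\leq C\eps^\alpha$ for some $\alpha>0$. For large $\lambda$, choose $\eps$ with $C_2\log(1/\eps)=\lambda/2$. Then \eqref{logbound} and Chebyshev's inequality give $|\{N>\lambda\}|\leq2\Sigma(\eps)/\lambda\leq Ce^{-c\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{third}, $\I$ is of class $C^3$ and $\I'''\leq0$. Thus $-\I'$ is convex. It is nonnegative and bounded on $[t_0,\infty)$ by \eqref{fisher}, so it is nonincreasing, that is, $\I''\geq0$. Proposition \ref{fourth} gives the absolute continuity of $\I'''$ and \eqref{expint}. Finally, if $t'=t+\delta$, Jensen's inequality yields
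\begin{equation*}
\frac c\delta\int_t^{t'}|\I^{(4)}|\,ds\leq\log\Big(\frac1\delta\int_t^{t'}e^{c|\I^{(4)}|}\,ds\Big)\leq\log\frac C\delta,
\end{equation*}
which proves \eqref{loglip}.
\end{proof}

We turn to the examples. Call $t_*>0$ a \emph{cusp time} if there are $x_*\in\R$ and $c_0,d_0>0$ such that $w(t_*,x_*)=0$ and $w(t_*,x_*+d)\geq c_0d^{1/3}$ for $0<d\leq d_0$. Because of the lower bound in \eqref{twosided}, the effect of a cusp cannot be cancelled by the rest of the spectrum.

\begin{lem}\label{cusp}
Inequality \eqref{blow} holds at every cusp time.
\end{lem}
\begin{proof}
Let $\delta=|t-t_*|>0$ be small. By \eqref{holder}, for $0<d\leq d_0$,
\begin{equation*}
c_0d^{1/3}-C\delta^{1/3}\leq w(t,x_*+d)\leq C(d+\delta)^{1/3}.
\end{equation*}
So there is $L>1$, independent of $t$, with the following property. If $L\delta\leq d\leq d_0/L$, then $w(t,\cdot)$ is positive on $[x_*+d,x_*+Ld]$, and $w^2$ increases by at least $d^{2/3}$ between the two ends. By H\"older's inequality,
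\begin{equation*}
\int_{x_*+d}^{x_*+Ld}w^3\Lambda^3\,dx\geq\frac18\int_{x_*+d}^{x_*+Ld}|(w^2)_x|^3\,dx\geq\frac1{8L^2}.
\end{equation*}
Summing over $d=L\delta,L^2\delta,\dots$, we find that $N(t)$ is at least a positive multiple of $\log(1/\delta)$. We conclude by \eqref{twosided}.
\end{proof}

Cusp times can be read from the initial data. For real $\xi$ outside the support of $\nu_0$, put $X_t(\xi)=Z_t(\xi,f(0,\xi))$, as long as this real solution of \eqref{newton} avoids $\Pol$. The function $j(t)=\partial_\xi X_t(\xi)$ solves
\begin{equation}\label{jacobi}
\ddot j=\tfrac12W''(X_t)\,j,\qquad j(0)=1,\quad\dot j(0)=g(0,\xi).
\end{equation}
Let $T(\xi)$ be its first zero, when there is one.

\begin{lem}\label{maximum}
If $T$ is defined near $\xi_*$ and has a local maximum there, then $t_*=T(\xi_*)$ is a cusp time.
\end{lem}
\begin{proof}
The zeros of $j$ are simple, so $T$ is smooth. Differentiating the identity $(\partial_\xi X)_{T(\xi)}(\xi)=0$, we see that the first two derivatives of $X_{t_*}$ vanish at $\xi_*$. Let $x_*=X_{t_*}(\xi_*)$. We apply Proposition \ref{local} with $t=t_*$ and $x_0=x_*$. We take $r$ so small that $\dist(x_*,\Pol)\geq4r$, and then $s$ so small that $\xi_1=X_{t_*-s}(\xi_*)$ lies in $D(\rho)$.

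For $t\leq t_*-s$ we have $\partial_\xi X_t(\xi_*)>0$. So for $\zeta\in\C^+$ near $\xi_*$ the curve $X_t(\zeta)$ stays in $\C^+$ up to time $t_*-s$, and it is a characteristic. Consequently $\Xi=X_{t_*}\circ X_{t_*-s}^{-1}$ near $\xi_1$. In particular $\Xi$ is analytic at $\xi_1$ and real on the nearby real axis, and $\Xi'(\xi_1)=\Xi''(\xi_1)=0$. The measure $\mu$ in \eqref{adm} then vanishes near $\xi_1$, and
\begin{equation*}
-6k:=\Xi'''(\xi_1)=h'''(\xi_1)-6\int\frac{d\mu(\theta)}{(\xi_1-\theta)^4}<0 .
\end{equation*}
As $z\to x_*$ in $\C^+$, the equation $\Xi(\zeta)=z$ therefore has a solution
\begin{equation*}
\zeta=\xi_1+(1+o(1))\,e^{i\pi/3}\big((z-x_*)/k\big)^{1/3},
\end{equation*}
where the cube root is the principal one. It lies in $D^+(\rho)$, so it is $\omega(z)$ by Proposition \ref{local}(2). By Proposition \ref{local}(3), $w(t_*,x)$ is asymptotic to a positive multiple of $|x-x_*|^{1/3}$ as $x\to x_*$.
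\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
By Lemma \ref{cusp} it suffices to produce cusp times. If $P=Q$ has trace $\frac12$, then $W=0$ and $X_t(\xi)=\xi+t\cot(\xi/2)$. So $T(\xi)=2\sin^2(\xi/2)$, and $2$ is a cusp time by Lemma \ref{maximum}.

Now let $p,q\in(0,1)$, $a=|p-q|$ and $b=|p+q-1|$, so that $a+b<1$. Choose numbers $0<\lambda_n\leq n$ having every positive real as a limit point. Put $x_n=\frac\pi2+2^{-n}$, $r_n=8^{-n}$ and
\begin{equation*}
\sigma=m_0\,\delta_{\pi/4}+\sum_{n\geq n_0}\lambda_nr_n^2\big(\delta_{x_n-r_n}+\delta_{x_n+r_n}\big),
\end{equation*}
where $n_0\geq2$ and $m_0>0$ are chosen so that $\sigma$ has mass $(1-a-b)/2$. In $M_2(\C)\otimes L^\infty((0,\pi),2\sigma)$, let $P(\theta),Q(\theta)$ be the projections onto two real lines at angle $\theta/2$. Add one-dimensional summands of weights $(p+q-1)_+$, $(1-p-q)_+$, $(p-q)_+$, $(q-p)_+$, on which $(P,Q)$ equals $(1,1)$, $(0,0)$, $(1,0)$, $(0,1)$ respectively. The resulting projections have traces $p,q$, and $\nu_0$ is the sum of $b\delta_0+a\delta_\pi$, of $\sigma$, and of the reflection of $\sigma$.

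Let $f_*$ and $g_*$ be the values at $\pi/2$ of the integrals defining $f(0,\cdot)$ and $g(0,\cdot)$; both converge absolutely. Let $j_1,j_2$ be the solutions of $\ddot j=\frac12W''(Z_t(\frac\pi2,f_*))\,j$ with initial data $(1,0)$ and $(0,1)$. Choose $t_1>0$ so small that
\begin{equation*}
0<Z_t(\tfrac\pi2,f_*)<\pi,\qquad j_2(t)>0,\qquad j_1(t)+g_*j_2(t)>0\qquad\text{for }0<t\leq t_1 .
\end{equation*}
The Wronskian is $1$, so $\Phi=j_1/j_2+g_*$ is positive and strictly decreasing on $(0,t_1]$, with $\Phi(0+)=+\infty$.

Fix $t'\in(0,t_1)$, put $\lambda=\Phi(t')/4$, and let $n\to\infty$ along a subsequence on which $\lambda_n\to\lambda$. Consider the points $\xi=x_n+r_ny$ with $|y|\leq\frac12$. The atoms of index $k\neq n$ are at distance at least $2^{-k-2}$ from $\xi$, and $\sum_k\lambda_kr_k^24^k<\infty$. By dominated convergence, uniformly in $y$,
\begin{equation*}
f(0,\xi)\to f_*,\qquad g(0,\xi)\to g_*-\lambda\psi(y),\qquad\text{where }\psi(y)=\frac2{(1-y)^2}+\frac2{(1+y)^2}.
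\end{equation*}
So $X_t(\xi)$ avoids $\Pol$ on $[0,t_1]$ for large $n$, and the solution of \eqref{jacobi} converges to $j_2(t)\big(\Phi(t)-\lambda\psi(y)\big)$, uniformly in $t$ and $y$. We have $\psi\geq4$, with equality only at $y=0$. The limit therefore has exactly one zero $T_*(y)$ in $(0,t_1]$, it changes sign there, and $T_*(y)\leq t'$ with equality only at $y=0$. It follows that $T(x_n+r_ny)\to T_*(y)$ uniformly.

For large $n$, the maximum of $T$ on $[x_n-r_n/2,x_n+r_n/2]$ is thus attained in the interior, and its value tends to $t'$. By Lemma \ref{maximum}, $t'$ is a limit of cusp times. Hence cusp times are dense in $(0,t_1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bia1} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997), 705--718.

\bibitem{Bia2} P. Biane, \emph{Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems}, J. Funct. Anal. \textbf{144} (1997), 232--286.

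\bibitem{Che-Gen} F. Cheng and Y. Geng, \emph{Higher order derivatives in Costa's entropy power inequality}, IEEE Trans. Inform. Theory \textbf{61} (2015), 5892--5905.

\bibitem{Col-Kem} B. Collins and T. Kemp, \emph{Liberation of projections}, J. Funct. Anal. \textbf{266} (2014), 1988--2052.

\bibitem{Cue-McS} C. Cuenca and C. McSwiggen, \emph{The rectangular finite free heat flow}, arXiv:2606.06859.

\bibitem{Gom-Sen} D. A. Gomes and T. Seneci, \emph{Displacement convexity for first-order mean-field games}, Minimax Theory Appl. \textbf{3} (2018), 261--284.

\bibitem{Gu-Sel} Y. Gu and M. Sellke, \emph{A counterexample to the Gaussian completely monotone conjecture}, arXiv:2605.11656.

\bibitem{Gui} A. Guionnet, \emph{First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models}, Comm. Math. Phys. \textbf{244} (2004), 527--569.

\bibitem{Ham1} T. Hamdi, \emph{Liberation, free mutual information and orbital free entropy}, arXiv:1702.05783.

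\bibitem{Ham2} T. Hamdi, \emph{Free mutual information for two projections}, arXiv:1710.05986.

\bibitem{Ham3} T. Hamdi, \emph{Spectral distribution of the free Jacobi process, revisited}, arXiv:1711.07382.

\bibitem{Hia-Miy-Ued} F. Hiai, T. Miyamoto and Y. Ueda, \emph{Orbital approach to microstate free entropy}, Internat. J. Math. \textbf{20} (2009), 227--273.

\bibitem{Izu-Ued} M. Izumi and Y. Ueda, \emph{Remarks on free mutual information and orbital free entropy}, Nagoya Math. J. \textbf{220} (2015), 45--66; arXiv:1306.5372.

\bibitem{Mat} A. Matytsin, \emph{On the large-$N$ limit of the Itzykson--Zuber integral}, Nuclear Phys. B \textbf{411} (1994), 805--820.

\bibitem{McK} H. P. McKean, Jr., \emph{Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas}, Arch. Rational Mech. Anal. \textbf{21} (1966), 343--367.

\bibitem{Mor} P. Moreillon, \emph{Density of the free additive convolution of multi-cut measures}, arXiv:2209.15607.

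\bibitem{Voi} D. Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory VI: Liberation and mutual free information}, Adv. Math. \textbf{146} (1999), 101--166.

\bibitem{Wid} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. \textbf{5} (1971), 299--308.

\end{thebibliography}
\end{document}
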